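# SHARP LOWER BOUNDS FOR STATIONARY MATRIX SPLITTING METHODS FOR THE SECOND-ORDER CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a stationary splitting $M=B+C$ can solve the second-order cone linear complementarity problem with a symmetric positive definite matrix $M$ and a vector $q$. The matrix $B$ has a prescribed structure. It may be tuned to $M$ but not to $q$, and the splitting need not be regular. Speed is measured by the local convergence factor for the worst $q$. For one cone, we prove that the best factor that triangular or Hessenberg splittings can guarantee in all dimensions is exactly $(\kappa_d-1)/(\kappa_d+1)$, where $\kappa_d$ bounds the condition number of $M$ after diagonal scaling. Diagonal splittings already attain this factor. For three or more cones, block triangular splittings with arbitrary blocks cannot guarantee a factor below $1-48/\kappa$, where $\kappa$ is the ordinary condition number. We also classify all nonempty off-diagonal zero patterns of $B$ for one cone of fixed dimension at least four. The optimal factor is $1-\Theta(\kappa^{-1/2})$ if the pattern is a graded digraph, and $1-\Theta(\kappa^{-1})$ otherwise. A sparse version gives a converse to Young's theorem on consistent orderings.

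**Key words.** second-order cone, linear complementarity problem, matrix splitting, successive overrelaxation, lower bound, consistent ordering

**AMS subject classifications.** 90C33, 65K05, 65F10

## 1. Introduction.

Let $M\in\mathbb R^{n\times n}$ be symmetric and positive definite (SPD), and let $q\in\mathbb R^n$. The second-order cone linear complementarity problem (SOCLCP) asks for $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^\top(Mx+q)=0, \tag{1.1}$$

where

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^l=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{l-1}:\|\bar x\|\le x_1\}.$$

We write $\mathrm{SOL}(\mathcal K,M,q)$ for the solution set. It consists of one point $x^*$.

A matrix splitting method writes $M=B+C$ and solves a sequence of problems with the simpler matrix $B$. Linear convergence for the classical linear complementarity problem goes back to Luo and Tseng [6]. Hayashi, Yamaguchi, Yamashita, and Fukushima [4] introduced block successive overrelaxation (BSOR) for (1.1), in which a block triangular $B$ separates the cones. Zhang and Yang [14] proved linear convergence for every *regular* splitting, that is, whenever $B-C$ is positive definite. They also showed that a bisection-Newton iteration handles triangular, Hessenberg, and diagonal choices of the blocks $B_{ii}$ efficiently. In [14, section 4.3] they suggest that Hessenberg blocks may speed up the outer iteration, and they leave open how to tune the free diagonal parameters for that purpose.

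Much is known about particular splittings for linear systems with condition number $\kappa$. Young [13] showed that SOR needs only $O(\sqrt\kappa)$ iterations per digit when $M$ is consistently ordered, and Varga [12] compared orderings when the Jacobi matrix is nonnegative. Oswald [8] and Oswald and Zhou [9] gave worst-case estimates and examples for SOR. Sun and Ye [11] proved lower bounds for Gauss–Seidel that hold for every fixed ordering. Arjevani, Shalev-Shwartz, and Shamir [1] obtained spectral lower bounds for stationary methods with scalar or diagonal preconditioning.

These results do not limit the freedom offered by [14], for two reasons. (i) They concern special families of matrices $B$. (ii) For linear systems, no nontrivial spectral bound can cover all triangular $B$: if $M=LDL^\top$ with $L$ unit lower triangular, then $B=LD$ makes $I-B^{-1}M$ nilpotent. A bound for all triangular splittings must therefore use the cone.

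Our first contribution is such a bound, with the exact constant. On one cone, in the worst case over all dimensions and in terms of the diagonally scaled condition number, triangular and Hessenberg splittings are no better than diagonal ones (Theorem 4.2). This holds even if every permitted entry of $B$ is optimized, so it answers the tuning question of [14] in the worst-case sense. A lower bound of order $\kappa$ persists if we allow reordering or low-rank corrections (Theorem 4.3). With three or more cones, it persists for arbitrary diagonal blocks (Theorem 4.1).

Our second contribution is to determine, for one cone of dimension at least four, which zero patterns of $B$ permit the order $\sqrt\kappa$ (Theorem 5.3). The condition is Young's, imposed on the zeros of $B$ instead of the nonzeros of $M$. For triangular splittings without fill, we show that consistent ordering is necessary for this order (Theorem 5.4, which excludes one type of graph, and Remark 5.5).

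The main tool is Theorem 3.3. For a class of matrices $M$, it shows that fast convergence at all points of a single cone bounds the *norm* of $M^{-1/2}BM^{-1/2}$, whereas a linear system constrains only its eigenvalues.

Section 2 defines the convergence factor, and section 3 derives its consequences for $B$. Section 4 treats the structures used in BSOR, section 5 treats general patterns, and section 6 concludes.

**Notation.** The vectors $e_i$ are the coordinate vectors, and $\mathbf 1$ is the all-ones vector. We put $J=\mathrm{diag}\{1,-I\}$, with size given by the context. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms, $\|x\|_M^2=x^\top Mx$, and $\langle P,Q\rangle=\mathrm{tr}(P^\top Q)$. For a subspace $V$, $Q_V$ is the compression of $Q$ to $V$. The symmetric and skew parts of $Q$ are $Q_s$ and $Q_a$, and we abbreviate $S=B_s$ and $A=B_a$. The condition number of $M$ is $\kappa(M)$. The scaled condition number $\kappa_d(M)\le\kappa(M)$ is the least $\kappa$ such that $\Lambda\preceq M\preceq\kappa\Lambda$ for some positive diagonal $\Lambda$.

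## 2. The general matrix splitting algorithm.

Let $B$ be any real matrix and $C=M-B$. The algorithm is

$$x^{r+1}\in\mathrm{SOL}(\mathcal K,B,Cx^r+q),\qquad r=0,1,\dots. \tag{2.1}$$

If a subproblem has several solutions, we allow the algorithm to choose the most favorable one.

**Definition 2.1.** A number $\theta\in(0,1)$ is a *rate* for $(M,B)$ on $\mathcal K$ if the following holds for every $q$. There are $c,\delta>0$ such that each $x^0\in\mathcal K$ with $\|x^0-x^*\|\le\delta$ starts a sequence (2.1) with

$$\|x^r-x^*\|\le c\,\theta^r\|x^0-x^*\|\qquad\text{for all } r.$$

The *convergence factor* $\rho(M,B)$ is the infimum of the rates, and equals $1$ if there is none. We put

$$N(M,B)=\frac1{1-\rho(M,B)}\in[1,\infty].$$

When $N$ is large, it is proportional to the number of iterations per digit. The constants $c$ and $\delta$ may depend on all the data, so a lower bound on $N$ describes the asymptotic behavior.

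Diagonal splittings provide the benchmark. If $\Lambda\preceq M\preceq\kappa\Lambda$ and $B=\frac{\kappa+1}2\Lambda$, then (2.1) is the projected gradient method in the norm $\|\cdot\|_\Lambda$. The projection is nonexpansive in that norm, so

$$\rho(M,B)\le\frac{\kappa-1}{\kappa+1},\qquad N(M,B)\le\frac{\kappa+1}2. \tag{2.2}$$

In proofs of lower bounds we write $\rho$ and $N$ for $\rho(M,B)$ and $N(M,B)$. We assume $N<\infty$, since otherwise there is nothing to prove.

## 3. Convergence analysis.

### 3.1. Preliminary properties.

By varying $q$, we can place the solution anywhere in the cone and choose its multipliers. Each choice restricts $B$.

**Lemma 3.1.** *Let $V=V_1\times\cdots\times V_m$, where each $V_i$ is $\{0\}$, $\mathbb R^{n_i}$, $(Ja_i)^\perp$, or $\mathrm{span}\{a_i\}$, with $0\ne a_i\in\mathrm{bd}(\mathcal K^{n_i})$. Then every eigenvalue $\nu$ of $M_V^{-1}B_V$ satisfies*

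$$\operatorname{Re}\nu\ge\frac1{1+\rho}\ge\frac12,\qquad|\nu|\le N. \tag{3.1}$$

*Proof.* Call the last two types of block *boundary blocks*. For these, put $W_i=(Ja_i)^\perp$ and $H_i=-s_iJ$, where $s_i>0$. For the other blocks put $W_i=V_i$ and $H_i=0$. Let $W=\prod W_i$ and $H=\mathrm{diag}\{H_i\}$. The compression of $-J$ to $(Ja_i)^\perp$ is positive semidefinite with kernel $\mathrm{span}\{a_i\}$. Hence $(M+H)_W$ is SPD.

Choose $q$ so that the $i$th blocks of $x^*$ and $g^*=Mx^*+q$ form the pair $(0,e_1)$ for the first type, $(e_1,0)$ for the second type, and $(a_i,s_iJa_i)$ for a boundary block. Let $\theta$ be a rate and $v^0\in W$. The projection of $x^*+tv^0$ onto $\mathcal K$ is $x^*+tv^0+o(t)$. Start a sequence $x^r(t)$ there, as in Definition 2.1. By a diagonal argument, along some sequence $t\downarrow0$,

$$(x^r(t)-x^*)/t\to v^r,\qquad\|v^r\|\le c\,\theta^r\|v^0\|\qquad\text{for every }r.$$

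Fix $r$ and put

$$y=Bx^{r+1}(t)+Cx^r(t)+q=g^*+t(Bv^{r+1}+Cv^r)+o(t).$$

For small $t$, complementarity gives $x^{r+1}_{[i]}=0$ in blocks of the first type and $y_{[i]}=0$ in blocks of the second type. In a boundary block both vectors are nonzero. Thus $x^{r+1}_{[i]}\in\mathrm{bd}(\mathcal K^{n_i})$ and $y_{[i]}=s_i(t)Jx^{r+1}_{[i]}$, with $s_i(t)\to s_i$. In particular,

$$w^\top y_{[i]}=s_i(t)\,w^\top J(x^{r+1}_{[i]}-a_i)\qquad\text{for }w\in W_i.$$

Dividing by $t$ and passing to the limit, we find that $v^{r+1}\in W$ and that $(B+H)v^{r+1}+Cv^r$ is orthogonal to $W$. Equivalently,

$$T(v^{r+1}-v^r)+v^r=0,\qquad T:=I+(M+H)_W^{-1}(B-M)_W.$$

Apply a left eigenvector of $T$ with eigenvalue $\nu$, and choose $v^0$ so that it is not annihilated. We obtain $\nu\neq0$ and $|1-1/\nu|\le\theta$. Letting $\theta\downarrow\rho$ shows that $\nu$ lies in the closed disk with diameter $[1/(1+\rho),N]$.

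Finally, let $s_i\to0$ in the hyperplane blocks, and then let $s_i=s\to\infty$ in the remaining boundary blocks. The matrix $(M+H)_W^{-1}$ tends to $M_V^{-1}\oplus0$. So $T$ tends to a block triangular matrix with diagonal blocks $M_V^{-1}B_V$ and $I$. Continuity of eigenvalues gives (3.1). ∎

We shall also use the following form of Finsler's lemma.

**Lemma 3.2** (see [7, section 2]). *Let $n\ge2$ and let $Q$ be symmetric. If $a^\top Qa\ge0$ whenever $a^\top Ja=0$, then $Q-tJ\succeq0$ for some real $t$.*

### 3.2. From eigenvalues to norms.

In this subsection $\mathcal K=\mathcal K^n$. Put

$$X=M^{-1/2}BM^{-1/2},\qquad\eta=\max_{x\ne0}\frac{x^\top Jx}{x^\top Mx},\qquad\bar\eta=\max\{\eta,1\}.$$

**Theorem 3.3.** *Let $M$ be SPD with $M+J\succeq0$. Let $L\subset e_1^\perp$ be a subspace of dimension $l\ge2$ on which $M$ acts as the identity, and suppose that $1/2\le\eta\le l/2$. Put $D=\bar\eta^2n/l$. Then every $B$ with $N<\infty$ satisfies*

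(i) $S\succeq\frac12M-6DN\,I$;

(ii) $\|X\|_F\le13D\sqrt n\,N$;

(iii) $|u^\top Au'|\le23D^{3/2}N\|u\|\|u'\|$ *for* $u,u'\in L$;

(iv) $\|X\|\le9\,(4(n-l)+6)\,DN$, *provided that* $\eta\le1$.

*Proof.* Let $\tilde J=M^{-1/2}JM^{-1/2}$. It has one positive eigenvalue, namely $\eta$, with a unit eigenvector $v$. Its other eigenvalues lie in $[-1,0)$, and $\tilde Ju=-u$ for $u\in L$. Hence $v\perp L$, $\|\tilde J\|=\bar\eta$, and $\mathrm{tr}\,\tilde J\le\eta-l\le-l/2$.

*Step 1: the symmetric part.* Lemma 3.1 with $V=\mathrm{span}\{a\}$ gives

$$\tfrac12a^\top Ma\le a^\top Sa\le N\,a^\top Ma\qquad\text{whenever }a^\top Ja=0.$$

By Lemma 3.2 there are real $t,t'$ with

$$\tfrac12I+t\tilde J\preceq X_s\preceq NI+t'\tilde J.$$

Testing on $v$ and on a unit vector of $L$ gives $-N/\eta\le t'-t\le N$. Consequently

$$0\preceq X_s-t\tilde J\preceq3\bar\eta N\,I.$$

Lemma 3.1 with $V=\mathbb R^n$ shows that the eigenvalues of $X$ satisfy (3.1), so $0\le\mathrm{tr}\,X\le nN$. Taking traces gives $|t|\,l/2\le3\bar\eta nN$. This proves (i), and it also gives

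$$\|X_s\|\le\sigma:=9DN.$$

Moreover, $\|X_s\|_F^2-\|X_a\|_F^2=\mathrm{tr}\,X^2\ge-nN^2$. Thus

$$\|X_a\|_F^2\le n(\sigma^2+N^2), \tag{3.2}$$

and (ii) follows.

*Step 2: the skew part on $L$.* Let $\beta$ and $\alpha$ be the maximum and minimum of $\|X_au\|$ on the unit sphere of $L$. Choose orthonormal $u,u'\in L$ attaining them, and define

$$b(\varphi)=\frac{\sqrt\eta\,v+u\cos\varphi+u'\sin\varphi}{\sqrt{1+\eta}},\qquad F(z,\varphi)=b(\varphi)^\top(I-zX)^{-1}b(\varphi).$$

The unit vector $b=b(\varphi)$ satisfies $b^\top\tilde J^{-1}b=0$. Hence one of the vectors $a=\pm JM^{1/2}b$ lies on $\mathrm{bd}(\mathcal K^n)$, and $M^{1/2}(Ja)^\perp=b^\perp$. By Lemma 3.1, the eigenvalues of $X_{b^\perp}$ have modulus at most $N$. Cramer's rule gives

$$F(z,\varphi)=\frac{\det(I-zX_{b^\perp})}{\det(I-zX)}.$$

Therefore $F(\cdot,\varphi)$ is analytic and has no zero in $|z|<1/N$. Take its logarithm with $\log F(0,\varphi)=0$. This logarithm is continuous and $2\pi$-periodic in $\varphi$.

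We claim that, for fixed $z$, the oscillation of $\psi(\varphi)=\operatorname{Im}\log F(z,\varphi)$ is at most $2\pi$. Otherwise there are three values $\psi_0$, $\psi_0+\pi$, $\psi_0+2\pi$ strictly between its extremes, and each is taken at least twice per period. Then $\operatorname{Im}(e^{-\mathrm i\psi_0}F(z,\varphi))$ has six zeros. It is a real trigonometric polynomial of degree at most two, so it vanishes identically. This forces $\psi$ to be constant, a contradiction.

Hence $\log F(z,\varphi)-\log F(z,\varphi')$ has imaginary part bounded by $2\pi$ in $|z|<1/N$. Taking Fourier coefficients of that imaginary part on circles shows that its $z^2$-coefficient has modulus at most $4\pi N^2$. The $z^2$-coefficient of $\log F(z,\varphi)$ is

$$b^\top X^2b-\tfrac12(b^\top Xb)^2=\Big[\|X_sb\|^2-\tfrac12(b^\top X_sb)^2\Big]-\|X_ab\|^2,$$

and the bracket lies in $[0,\sigma^2]$. It follows that

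$$\|X_ab(\varphi)\|^2-\|X_ab(\varphi')\|^2\le4\pi N^2+\sigma^2\le2\sigma^2.$$

Averaging over $\varphi\in\{0,\pi\}$ and $\varphi'\in\{\pm\pi/2\}$ yields

$$\beta^2-\alpha^2\le2(1+\eta)\sigma^2\le4\bar\eta\sigma^2. \tag{3.3}$$

By (3.2), $l\alpha^2\le2n\sigma^2$. Thus $\beta^2\le6D\sigma^2$. Since $M$ is the identity on $L$, this proves (iii).

*Step 3: the whole skew part.* Let $\eta\le1$ and $k=n-l$. By (3.3), $\beta\le\alpha+2\sigma$. By the Courant–Fischer theorem, all but at most $2k$ singular values of $X_a$ lie in $[\alpha,\beta]$. Let $\Sigma\subset\mathbb R$ be the set of points within distance $\sigma$ of a singular value of $X_a$. Its measure is at most $(4k+4)\sigma$.

The matrix $X_a$ is normal. By the Bauer–Fike theorem [3], every eigenvalue of $X_a+\tau X_s$, $0\le\tau\le1$, is within $\sigma$ of an eigenvalue of $X_a$. So the spectral radius of $X_a+\tau X_s$ stays in $\Sigma$. It moves continuously from $\|X_a\|$ to a number at most $N$. Hence $\|X_a\|\le N+(4k+4)\sigma$, and (iv) follows. ∎

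**Corollary 3.4.** *Let $n\ge4$, $\kappa>1$, and $M=I+(\kappa-1)hh^\top$, where $\|h\|=1$ and $|h_1|\le1/2$. Then*

$$S+12N\,I\succeq\tfrac12M,\qquad|x^\top By|\le252N\|x\|_M\|y\|_M\quad\text{for all }x,y. \tag{3.4}$$

*Proof.* Take $L=h^\perp\cap e_1^\perp$, so that $l=n-2$. Since $M\succeq I$, we have $M+J\succeq0$ and $\eta\le1$. The vector $e_1-h_1h$ shows that $\eta\ge1-2h_1^2\ge1/2$. Theorem 3.3 applies with $D\le2$. ∎

The curvature of the cone is essential here. On $\mathbb R^n_+$, the pair $M=I$, $B=I+te_2e_1^\top$ terminates in two steps for every $t$. Step 2 is also needed for a bound independent of $n$, because bounds on the spectrum and on the symmetric part control the skew part only up to a factor $\log n$ [5].

## 4. Lower bounds for the BSOR method.

### 4.1. The block lower triangular splitting.

We first require only that $B$ be block lower triangular with respect to the cones. All blocks on and below the diagonal are free.

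**Theorem 4.1.** *Let $m\ge2$ and $\kappa>1$, with arbitrary cone dimensions. There is an SPD matrix $M$ with $\kappa(M)=\kappa$ such that every block lower triangular $B$ satisfies*

$$N(M,B)\ge\sqrt\kappa/4\quad\text{if }m=2,\qquad N(M,B)\ge\kappa/48\quad\text{if }m\ge3.$$

*Proof.* Let $k=\min\{m,3\}$. For $i\le k$ choose a unit vector $a_i\in\mathrm{bd}(\mathcal K^{n_i})$, or $a_i=1$ if $n_i=1$. Put $h=(a_1,\dots,a_k,0)/\sqrt k$ and $M=I+(\kappa-1)hh^\top$. Compression to the product of the lines spanned by the $a_i$ gives $k\times k$ matrices

$$\hat M=I+\mu\mathbf 1\mathbf 1^\top,\quad\mu=(\kappa-1)/k,\qquad\hat B=(b_{ij})\ \text{lower triangular}.$$

Lemma 3.1 applies to each pair of corresponding principal submatrices. In particular $b_{ii}\ge(1+\mu)/2\ge\kappa/(2k)$. For $k=2$ this gives

$$N^2\ge\det(\hat M^{-1}\hat B)=b_{11}b_{22}/\kappa\ge\kappa/16.$$

Let $k=3$. Since $N\ge1$, we may assume $\mu\ge3$. For $i<j$ put $d_{ij}=b_{ii}+b_{jj}-b_{ji}$. The traces of the $2\times2$ problems give

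$$0\le b_{ii}+b_{jj}+\mu d_{ij}\le2(1+2\mu)N, \tag{4.1}$$

so $d_{ij}\le14N/3$. Direct expansion shows that

$$\mathrm{tr}(\mathrm{adj}(\hat B)\hat M)=\mu(b_{22}-d_{12})(b_{22}-d_{23})+b_{22}(b_{11}+b_{33}+\mu d_{13})+b_{11}b_{33}.$$

The left side is $\det\hat M$ times the second elementary symmetric function of the eigenvalues of $\hat M^{-1}\hat B$. It is therefore at most $3(1+3\mu)N^2$. The last two terms on the right are nonnegative by (4.1). Hence

$$(b_{22}-d_{12})(b_{22}-d_{23})\le10N^2,$$

and $\kappa/6\le b_{22}\le(14/3+\sqrt{10})N\le8N$. ∎

Both orders are attained, by (2.2) for $m\ge3$ and by Theorem 5.2 below for $m=2$.

### 4.2. The choice of the diagonal blocks of $B$.

We now take $\mathcal K=\mathcal K^n$. Call $B$ *$w$-Hessenberg* if $b_{ij}=0$ for all $j>i+w$, or if $B^\top$ has this property. The cases $w=0$ and $w=1$ include all the diagonal blocks proposed in [14, section 4.3].

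The next proof combines Theorem 3.3 with a discrete form of the Volterra operator. This is the classical example showing that triangular truncation is unbounded in the trace norm; see [2].

**Theorem 4.2.** *Fix an integer $w\ge0$ and $\delta\in(0,1)$. There is $n_0$ such that, for all $n\ge n_0$ and $\kappa\ge1$, some SPD matrix $M$ with $\kappa_d(M)\le\kappa$ satisfies*

$$\frac{1+\rho(M,B)}{1-\rho(M,B)}\ge(1-\delta)\kappa\qquad\text{for every }w\text{-Hessenberg }B. \tag{4.2}$$

*Consequently,*

$$\sup_n\ \sup_{\kappa_d(M)\le\kappa}\ \inf_{B\ w\text{-Hessenberg}}\rho(M,B)=\frac{\kappa-1}{\kappa+1}. \tag{4.3}$$

*If we require $\kappa(M)\le\kappa$ instead, (4.2) holds with right side $(1-\delta)\kappa/2$.*

*Proof.* Let $Y\in\mathbb R^{d\times d}$ be strictly upper triangular with $Y_{jk}=\sin((k-j)\pi/2)$ for $k>j$. Put $c_j=\cos(j\pi/2)$ and $s_j=\sin(j\pi/2)$. Then

$$Y_a=\tfrac12(cs^\top-sc^\top),\qquad\|c\|\|s\|\le d/2,\qquad\|Y_s\|\le d/2.$$

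Write $Y_s=Y_+-Y_-$ for the positive and negative parts. Since $\mathrm{tr}\,Y_s=0$, they have the same trace $T$.

The Toeplitz matrix with symbol $\mathrm{sign}(\cos\varphi)$ has norm at most one. Its diagonal is zero, and its entries at distance $j$ from the diagonal are $2\sin(j\pi/2)/(\pi j)$. Pairing it with $Y_s$, whose trace norm is $2T$, gives

$$T\ge\frac1\pi\sum_{j<d,\ j\text{ odd}}\frac{d-j}j.$$

Thus $d/T\to0$ as $d\to\infty$.

Fix $\varepsilon\in(0,1]$ and take $n\ge\max\{(w+2)d+2,\,4/\varepsilon\}$. Place $Y$, $c$, and $s$ on the coordinates $2+(w+1)(j-1)$, $1\le j\le d$, and extend them by zero. Let $P$ be the orthogonal projector onto $\mathrm{range}(Y_+)\cap c^\perp\cap s^\perp$. This space has codimension at most two in $\mathrm{range}(Y_+)$, so

$$\langle P,Y_+\rangle\ge T-d,\qquad PY_-=0.$$

Define

$$M=I+(\kappa-1)P-(1-\varepsilon)e_1e_1^\top.$$

Then $\kappa_d(M)\le\kappa$, and $\kappa(M)\le\kappa$ when $\varepsilon=1$.

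We have $M+J\succeq0$ and $\eta=1/\varepsilon$. The space $L=\ker P\cap e_1^\perp$ contains $c$ and $s$ and has dimension at least $n/2$. Theorem 3.3(iii) applies with $D\le2/\varepsilon^2$ and gives

$$|\langle A,Y_a\rangle|=|c^\top As|\le33\,\varepsilon^{-3}dN.$$

A $w$-Hessenberg $B$ is triangular on the chosen coordinates. It is therefore orthogonal to $Y$ or to $Y^\top$. In either case,

$$|\langle S,Y_s\rangle|\le33\,\varepsilon^{-3}dN. \tag{4.4}$$

For a unit vector $u\perp e_1$, apply Lemma 3.1 to the lines spanned by $e_1+u$ and $e_1-u$, and average. This gives

$$\frac{\varepsilon+u^\top Mu}{1+\rho}\le b_{11}+u^\top Su\le\frac{\varepsilon+u^\top Mu}{1-\rho}.$$

Use the left inequality on the eigenvectors of $Y_s$ with positive eigenvalues, and the right one on those with negative eigenvalues. Sum with the eigenvalues as weights. The terms $b_{11}$ cancel, and we obtain

$$\langle S,Y_s\rangle\ge\frac{\kappa(T-d)}{1+\rho}-\frac{(1+\varepsilon)T}{1-\rho}.$$

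Together with (4.4), this yields

$$\frac{1+\rho}{1-\rho}\ge\kappa\,\frac{1-d/T}{1+\varepsilon+33\,\varepsilon^{-3}d/T}.$$

Choose $\varepsilon=\delta/2$ and then $d$ large to obtain (4.2). The choice $\varepsilon=1$ gives the last assertion. Finally, (4.3) follows from (4.2) and (2.2). ∎

The exact constant requires a large dimension and a prescribed ordering. The order $\kappa$ requires neither. Part (i) below uses the matrix on which Sun and Ye [11] analyzed Gauss–Seidel.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that $N(M,B)\ge c_0\kappa$, for every $\kappa>1$, in each of the following cases.*

(i) *$n\ge5$, $M=I+(\kappa-1)\mathbf 1\mathbf 1^\top/n$, and some symmetric permutation of $B$ is $w$-Hessenberg with $w\le n/5$.*

(ii) *$n=3g+1$, $M=\mathrm{diag}\{1,\ I+\frac{\kappa-1}3\mathbf 1_3\mathbf 1_3^\top\otimes I_g\}$, and $B=B'+R$, where $B'$ is $w$-Hessenberg and $w+\mathrm{rank}\,R\le g/4$.*

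Both matrices have condition number $\kappa$. The second has at most three nonzeros in each row.

*Proof.* If $x^\top By=y^\top Bz=x^\top Bz=0$, then

$$y^\top By=(y-x)^\top B(y-z). \tag{4.5}$$

(i) Put $g=\lfloor(n-2w)/3\rfloor\ge n/10$. There are disjoint index sets $I_1,I_2,I_3$ of size $g$ for which the blocks $B[I_1,I_2]$, $B[I_2,I_3]$, and $B[I_1,I_3]$ vanish. Let $x,y,z$ be their indicator vectors, normalized to unit length. Then $\|y-x\|_M=\|y-z\|_M=\sqrt2$ and $y^\top My\ge g\kappa/n$. By (3.4) and (4.5),

$$g\kappa/(2n)-12N\le504N.$$

(ii) Theorem 3.3 applies to $L=\ker(M-I)\cap e_1^\perp$, with $l=2g$, $\eta=1$, and $D\le2$. Split the last $3g$ indices into consecutive groups $I_1,I_2,I_3$ of size $g$, numbered in reverse if necessary. Each of the three blocks named above then has rank at most $g/4$. Their common kernel in $\mathbb R^g$ has dimension $d\ge g/4\ge n/16$.

Let $U_j\in\mathbb R^{n\times d}$ carry a fixed orthonormal basis of this kernel in the rows $I_j$, and zeros elsewhere. The columns of $U_2-U_1$ and $U_2-U_3$ lie in $L$. By (4.5) and Theorem 3.3(i) and (ii),

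$$d(\kappa/6-12N)\le\mathrm{tr}(U_2^\top BU_2)=\mathrm{tr}\big((U_2-U_1)^\top X(U_2-U_3)\big)\le2\sqrt d\,\|X\|_F\le208\,dN.\qquad∎$$

*Remark 4.4.* These bounds also hold on a product of cones, as soon as one diagonal block $B_{ii}$ has the stated size and structure. Use the matrix above as $M_{ii}$ and extend it by the identity. Lemma 3.1 with $V_j=\{0\}$ for $j\ne i$ supplies everything the proofs require of the pair $(M_{ii},B_{ii})$.

## 5. General zero patterns.

### 5.1. An accelerated splitting.

Let $Z$ be a nonempty set of off-diagonal positions at which $B$ must vanish. We regard $Z$ as a digraph on $\{1,\dots,n\}$.

**Definition 5.1.** The pattern $Z$ is *graded* if there are integers $\gamma_i$ with $\gamma_j=\gamma_i+1$ for all $(i,j)\in Z$. Its *height* $p\ge1$ is the least possible value of $\max\gamma_i-\min\gamma_i$.

A pattern fails to be graded exactly when it contains an *unbalanced cycle*, that is, a cycle with unequal numbers of forward and backward arcs. Two opposite arcs count as such a cycle. The vector $\gamma$ plays the role of Young's ordering vector [13], but the next theorem assumes nothing about the sparsity of $M$.

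**Theorem 5.2.** *Let $Z$ be graded of height $p$, let $\mathcal K$ be any product of second-order cones, and let $I\preceq M\preceq\kappa I$. Choose $\gamma_i\in[0,p]$ and put*

$$\Gamma=\mathrm{diag}\{\gamma_i-p/2\},\qquad B=\tfrac12(M+\Gamma M-M\Gamma)+p\sqrt\kappa\,I.$$

*This splitting is regular, and $B$ vanishes on $Z$ and at every off-diagonal zero of $M$. Moreover, $N(M,B)\le2+5p\sqrt\kappa$.*

*Proof.* Put $\delta=p\sqrt\kappa$. For $i\ne j$ we have $b_{ij}=m_{ij}(1+\gamma_i-\gamma_j)/2$. Also $(B-C)_s=2\delta I$. This proves the structural claims, and the iteration is well defined because $B$ is positive definite.

For the rate we use the standard device of adding a quadratic form to the objective gap. Let $g^*=Mx^*+q$, $u=x^r-x^*$, $u^+=x^{r+1}-x^*$, and $\Delta=u^+-u$. Define

$$E(u)=u^\top g^*+\tfrac12\|u\|_M^2,\qquad Q(u)=u^\top\Gamma Mu,\qquad U(u)=\tfrac12\big(\delta\|u\|^2+Q(u)\big).$$

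For feasible points $u^\top g^*\ge0$. Hence $\|u\|^2\le2E(u)$ and $|Q(u)|\le\delta E(u)$. The function $\Phi=U+\delta E$ therefore satisfies

$$\tfrac12\delta E\le\Phi\le\tfrac52\delta E. \tag{5.1}$$

The vector

$$y=Bx^{r+1}+Cx^r+q=g^*+\tfrac12M(u+u^+)+(\delta I+A)\Delta$$

satisfies $y^\top\Delta\le0$ and $y^\top u^+\le0$. The first inequality reads

$$\delta\|\Delta\|^2\le E(u)-E(u^+). \tag{5.2}$$

In the second we use $2\Delta^\top u^+\ge\|u^+\|^2-\|u\|^2$ and the identity

$$(u^+)^\top A\Delta=\tfrac12\big(Q(u^+)-Q(u)+Q(\Delta)\big)-(u^+)^\top M\Gamma\Delta.$$

Since $\|\Gamma\|\le p/2$ and $\|\Gamma+\frac12I\|\le p$, we obtain

$$\begin{aligned}(u^+)^\top g^*+\|u^+\|_M^2+U(u^+)-U(u)&\le(u^+)^\top M(\Gamma+\tfrac12I)\Delta-\tfrac12Q(\Delta)\\&\le\tfrac12\|u^+\|_M^2+\delta^2\|\Delta\|^2.\end{aligned}$$

With (5.2), this gives $\Phi(u^+)+E(u^+)\le\Phi(u)$. By (5.1),

$$\Phi(u^+)\le\theta^2\Phi(u),\qquad\theta^{-2}=1+2/(5\delta).$$

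The inequality $y^\top u^+\le0$ also gives $E(u^+)+\delta\|u^+\|^2\le\|C\|\|u\|\|u^+\|$. Thus $E(x^1-x^*)\le\|C\|^2\|x^0-x^*\|^2/(4\delta)$. Hence $\theta$ is a rate, and $N\le2/(1-\theta^2)=2+5\delta$. ∎

### 5.2. Classification of the patterns.

For $\mathcal K=\mathcal K^n$, define

$$N_Z(\kappa)=\sup_{\kappa(M)\le\kappa}\ \inf\{N(M,B):B\text{ vanishes on }Z\}.$$

**Theorem 5.3.** *Let $n\ge4$ and $Z\ne\emptyset$.*

(i) *If $Z$ is graded of height $p$, then for all sufficiently large $\kappa$, depending on $n$,*

$$10^{-4}p\sqrt\kappa\le N_Z(\kappa)\le2+5p\sqrt\kappa.$$

(ii) *If $Z$ is not graded, then for all $\kappa>1$,*

$$10^{-4}n^{-3}\kappa\le N_Z(\kappa)\le(\kappa+1)/2.$$

*Proof.* The upper bounds follow from Theorem 5.2 and (2.2), after scaling $M$. For the lower bounds, take $M$ as in Corollary 3.4, with all $h_i>0$. Let $B$ vanish on $Z$, and suppose that $N\le\kappa/48$. By (3.4),

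$$\tau:=h^\top Bh\ge\kappa/4\ge12N.$$

Write $e_i/h_i=h+\ell_i$ with $\ell_i\perp h$. Put

$$\alpha_i=h^\top A\ell_i,\qquad\xi=\sqrt{N/\tau}\,\max_i\|\ell_i\|.$$

For $(i,j)\in Z$,

$$0=(h+\ell_i)^\top B(h+\ell_j)=\tau+\alpha_j-\alpha_i+h^\top S(\ell_i+\ell_j)+\ell_i^\top B\ell_j.$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $S+12NI$ gives $|h^\top S\ell_i|\le\sqrt{2\tau\cdot264N}\,\|\ell_i\|$. Therefore

$$\Big|\frac{\alpha_i-\alpha_j}\tau-1\Big|\le46\xi+252\xi^2\qquad\text{for all }(i,j)\in Z. \tag{5.3}$$

In other words, a fast splitting produces an approximate grading $-\alpha_i/\tau$.

For (ii), take $h=\mathbf 1/\sqrt n$, so that $\|\ell_i\|\le\sqrt n$. If $N>\kappa/48$, we are done. Otherwise, sum (5.3) with signs around an unbalanced cycle. The cycle has at most $n$ arcs, so $1\le n(46\xi+252\xi^2)$. Hence $\xi\ge1/(50n)$, and $N\ge\tau/(2500n^3)\ge10^{-4}n^{-3}\kappa$.

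For (i), some connected component of $Z$ contains indices $i,j$ with $\gamma_j-\gamma_i=p$. Take $h_i=h_j=1/2$ and all other entries equal to $(2n-4)^{-1/2}$. We may assume $N\le p\sqrt\kappa$. Then $N\le\kappa/48$ for large $\kappa$, and $\xi\to0$ as $\kappa\to\infty$, uniformly in $B$. Summing (5.3) along a path from $i$ to $j$ gives $\alpha_i-\alpha_j\ge p\tau/2\ge p\kappa/8$ for large $\kappa$. On the other hand, (3.4) gives

$$\alpha_i-\alpha_j=2h^\top A(e_i-e_j)\le252\cdot2\sqrt2\,N\sqrt\kappa.$$

The lower bound follows. ∎

Two consequences are worth recording.

First, the single matrix $I+(\kappa-1)\mathbf 1\mathbf 1^\top/n$ serves for all patterns in (ii). A graded pattern is an orientation of a bipartite graph. So, for this matrix, every $B$ with $N<10^{-4}n^{-3}\kappa$ has at most $n^2/4$ off-diagonal zeros.

Second, the block structure of Hayashi et al. [4] is the pattern $\{(1,j):j\ge2\}$. It is graded of height one, and adding any further off-diagonal position destroys the grading. For a fixed cone of dimension at least four, it is therefore a maximal pattern that permits the order $\sqrt\kappa$.

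### 5.3. Sparse matrices.

Let $G$ be a graph on $\{1,\dots,n\}$. A matrix is *supported on $G$* if its off-diagonal nonzeros occur only on edges of $G$. The graph is *consistently ordered* if its edges, directed from the smaller index to the larger, form no unbalanced cycle. In that case, Theorem 5.2 gives each SPD matrix $M$ supported on $G$ a lower triangular $B$ supported on $G$ with $N=O_G(\sqrt{\kappa(M)})$. We now prove the converse.

**Theorem 5.4.** *Let $\mathcal K=\mathcal K^n$. Suppose that $G$ is not consistently ordered and is not itself an $n$-cycle. There is $c_G>0$ with the following property. For every $\kappa>1$, some SPD matrix $M$ supported on $G$ has $\kappa(M)=\kappa$ and satisfies $N(M,B)\ge c_G\kappa$ for all lower triangular $B$ supported on $G$.*

*Proof.* Take a shortest unbalanced cycle $i_0,\dots,i_{d-1}$, with $i_d=i_0$. It has no chord, because a chord would split it into two shorter cycles whose imbalances add up. Hence $3\le d<n$. If the index $1$ lies on the cycle, let $i_0=1$. Put $\epsilon_j=1$ if $i_j>i_{j+1}$, and $\epsilon_j=-1$ otherwise. Then $\sum_j\epsilon_j\ne0$.

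For a real sequence with $y_{j+d}=-y_j$, let $\hat y\in\mathbb R^n$ have the entry $\sqrt{3d}\,y_0$ at $i_0$, the entry $y_j$ at $i_j$ for $0<j<d$, and zeros elsewhere. Put $\psi=\pi/d$. Let $M_0$ be the symmetric matrix that vanishes outside the rows and columns of the cycle and satisfies

$$\hat y^\top M_0\hat y=\sum_{j=0}^{d-1}(y_j^2\cos\psi-y_jy_{j+1}).$$

As a form in $y$, this has eigenvalues $\cos\psi-\cos((2k+1)\psi)$, $0\le k<d$. So $M_0\succeq0$, and its kernel is spanned by the coordinate vectors off the cycle together with $\hat c$ and $\hat s$, where $c_j=\cos j\psi$ and $s_j=\sin j\psi$. (Equally spaced directions also underlie the example in [9].)

Put $M=I+(\kappa-1)M_0/\|M_0\|$. The kernel of $M_0$ has dimension at least three. It contains a nonzero vector $x$ with $x_1^2\ge\frac34\|x\|^2$, namely $e_1$ or $\hat c$. Thus $1/2\le\eta\le1$, and Theorem 3.3 applies with $L=\ker M_0\cap e_1^\perp$. With constants depending only on $G$,

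$$S\succeq\tfrac12M-O(N)I,\qquad\|X\|=O(N). \tag{5.4}$$

Since the cycle has no chord, there are real numbers $t_j,w_j$ such that

$$\hat y^\top B\hat z=\sum_jt_jy_jz_j+\sum_{\epsilon_j=1}w_jy_jz_{j+1}+\sum_{\epsilon_j=-1}w_jy_{j+1}z_j.$$

Apply (5.4) to $\hat c^\top B\hat c+\hat s^\top B\hat s$ and to $\hat c^\top B\hat s-\hat s^\top B\hat c$. This gives

$$\sum_j(t_j+w_j\cos\psi)=O(N),\qquad\sum_j\epsilon_jw_j=O(N). \tag{5.5}$$

Put $\varphi_j=\arccos(\cos\psi+\zeta\epsilon_j)$. Because $\sum\epsilon_j\ne0$, every sufficiently small $\zeta$ of the appropriate sign gives $\sum\varphi_j>\pi$. We claim that there are then unit vectors $p_j$ spanning $\mathbb R^3$ with

$$p_j^\top p_{j+1}=\cos\varphi_j\quad(0\le j<d),\qquad p_d=-p_0.$$

Place $p_0,\dots,p_{d-2}$ consecutively on a great circle. The remaining arc to $-p_0$ has length

$$\chi=\pi-\sum_{j\le d-3}\varphi_j<\varphi_{d-2}+\varphi_{d-1}.$$

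The triple $(\varphi_{d-2},\varphi_{d-1},\chi)$ is close to $(\psi,\psi,2\psi)$. It thus satisfies all three strict triangle inequalities and has sum below $2\pi$. So it is the triple of sides of a nondegenerate spherical triangle, and we take $p_{d-1}$ to be its apex. This proves the claim.

Fix such a $\zeta$. Let $P\in\mathbb R^{n\times3}$ have as columns the vectors $\hat y$ formed from the three coordinate sequences of the $p_j$. These columns are independent and vanish off the cycle, so they do not all lie in $\ker M_0$. Hence $\mathrm{tr}(P^\top MP)\ge c'\kappa$, where $c'>0$ depends only on $G$. By (5.4) and (5.5),

$$\tfrac12c'\kappa-O(N)\le\mathrm{tr}(P^\top BP)=\sum_j\big(t_j+w_j(\cos\psi+\zeta\epsilon_j)\big)=O(N).\qquad∎$$

*Remark 5.5.* For regular splittings, the conclusion also holds for the linear system $Mx=-q$, and no graph need be excluded. Let $\rho<1$ now be the spectral radius of $I-B^{-1}M$, and let $N=1/(1-\rho)$. Regularity gives $S\succeq M/2$, so $\|X_s\|_F\le\mathrm{tr}\,X\le nN$. Since $\mathrm{tr}\,X^2\ge-nN^2$, we get $\|X\|\le2nN$. Thus (5.4) holds, and the rest of the proof is unchanged.

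Together with Young's theorem [13], this gives a characterization. For a fixed ordered graph $G$, SOR with optimally chosen parameters $\omega_i\in(0,2)$ has $N=O(\sqrt\kappa)$ on all SPD matrices supported on $G$ if and only if $G$ is consistently ordered.

## 6. Conclusion.

We have determined how far the choice of $B$ can improve the worst-case convergence of the method in [14]. On one cone, over all dimensions, triangular and Hessenberg splittings have the same optimal guarantee in terms of $\kappa_d$ as diagonal splittings. With arbitrary diagonal blocks, block triangular splittings achieve the order $\sqrt\kappa$ for two cones and only the order $\kappa$ for three or more. On one cone of fixed dimension at least four, a nonempty zero pattern permits the order $\sqrt\kappa$ exactly when it is graded.

The bounds concern the worst $q$, so they are compatible with the good performance on random problems reported in [14]. They apply to stationary one-step iterations with $B$ independent of $q$. They do not cover extrapolated sweeps such as those of [10], or splittings that change during the iteration. The one-cone bounds also exclude a preliminary dense change of basis, which can make $M$ itself Hessenberg. We have not closed the factor of two in Theorem 4.2 for the unscaled condition number.

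## REFERENCES

[1] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, *On lower and upper bounds for smooth and strongly convex optimization problems*, arXiv:1503.06833, 2015.

[2] K. R. Davidson, *Nest Algebras*, Longman, Harlow, UK, 1988.

[3] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, Baltimore, MD, 1996.

[4] S. Hayashi, T. Yamaguchi, N. Yamashita, and M. Fukushima, *A matrix-splitting method for symmetric affine second-order cone complementarity problems*, J. Comput. Appl. Math., 175 (2005), pp. 335–353.

[5] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), pp. 235–241.

[6] Z.-Q. Luo and P. Tseng, *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim., 30 (1992), pp. 408–425.

[7] J. J. Moré, *Generalizations of the trust region problem*, Optim. Methods Softw., 2 (1993), pp. 189–209.

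[8] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[9] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727, 2015.

[10] A. K. S. Sengar, B. Kumar, and Deepmala, *Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems*, arXiv:2612.14507, 2026.

[11] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[12] R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific J. Math., 9 (1959), pp. 925–939.

[13] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.

[14] L.-H. Zhang and W. H. Yang, *An efficient matrix splitting method for the second-order cone complementarity problem*, SIAM J. Optim., 24 (2014), pp. 1178–1205.
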